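# MINIMAX ESTIMATION OF THE LAW OF RANDOM EFFECTS FOR LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ independent copies of a random function $X$ is observed with error at $m$ independent uniform times. The mean and covariance give the principal components of $X$, but not the distribution of the random effects attached to them. We find the minimax rates in Wasserstein distance for the law of a random effect and for the law of $X$ itself, for all $n$ and $m$. We assume that $\|X\|_2$ has a bounded fourth moment, that $X$ has mean-square regularity $\alpha>0$, and that the errors have an unknown centred law with variance at most $\sigma^2\le1$. Put $\ell=\min(m,\log n)$. For a given bounded $\eta\ne0$, the rate for the law of $\int X\eta$ is $n^{-1/2}+(\sigma+m^{-\alpha})/\sqrt{m\ell}$, and it is attained without knowing $\sigma$ or the exact value of $\alpha$. The upper bound extends to an unknown mean and eigenfunction if $\alpha\ge1/3$, pointwise fourth moments are bounded and the eigenvalue is separated. The rate for the law of $X$ in $L_2$ is $\ell^{-\alpha}+(\sigma/\sqrt{m\ell})^{\alpha/(\alpha+1)}$. For Gaussian errors with known variance, $\sigma$ is replaced by $\sigma\sqrt{\ell/\log n}$ in both rates. In particular, $m$ noiseless visits determine the law of a random effect up to the exact order $m^{-\alpha-1}$, which is the rate of quantum integration.

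*Key words and phrases:* Karhunen-Loève expansion, minimax rate, partial identification, principal component scores, Wasserstein distance, wavelet projection.

## 1. Introduction

A longitudinal study follows many subjects and sees each of them a few times. Behind the measurements of one subject lies a curve, and the purpose of the study is to describe how these curves are distributed in the population.

Densely recorded curves can be reconstructed one by one and then treated as observations. Sparsely recorded curves cannot, so the subjects have to be pooled. Pooling is well understood for the mean and the covariance, and these two functions describe a Gaussian population completely. In other populations they do not say whether the subjects split into groups, whether the main mode of variation is skewed, or how many subjects are extreme. This paper determines how well the distribution itself can be learned.

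### 1.1. Considered models

We work with
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m.$$
Nguyen (2009) set out to describe the behaviour of $X$ through its random effects, for any $m$ and without Gaussian or differentiability assumptions, and obtained wavelet estimators of the mean and covariance. This second-order theory is now extensive. See Yao, Müller and Wang (2005), Hall, Müller and Wang (2006), Cai and Yuan (2011), and the minimax theory of Yan and Yao (2026). Gajardo, Dai and Müller (2021) study predictive distributions for the scores of one subject.

We keep the generality of Nguyen's model and estimate laws. Let $X$ have mean-square regularity $\alpha$ and a bounded fourth moment, let the times be uniform, and let the errors have variance at most $\sigma^2\le1$. Write
$$\ell=\min(m,\log n).$$
The minimax Wasserstein risks have the following orders.

- For the law of $\int X\eta$, with $\eta\neq0$ given and bounded,
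$$r(\sigma)=\frac1{\sqrt n}+\frac{\sigma+m^{-\alpha}}{\sqrt{m\ell}}.\tag{1.1}$$
- For the law of $X$ in $L_2([0,1])$,
$$R(\sigma)=\ell^{-\alpha}+\Big(\frac{\sigma}{\sqrt{m\ell}}\Big)^{\alpha/(\alpha+1)}.\tag{1.2}$$
- If the errors are $N(0,\sigma^2)$ with $\sigma$ known, the orders are $r(\sigma_*)$ and $R(\sigma_*)$, where $\sigma_*=\sigma\sqrt{\ell/\log n}$.

The closest results concern binomial mixtures. With $m$ tosses of each of $n$ coins, the law of the biases can be estimated at rate $1/m$ when $m\lesssim\log n$ (Tian, Kong and Valiant (2017)), and at rate $(m\log n)^{-1/2}$ over a polynomial range of $m$ (Vinayak, Kong, Valiant and Kakade (2019)). The same two scales appear in the recent preprints arXiv:2612.50815, on distributions of means, and arXiv:2612.35086, on random distributions. A coin has one unknown parameter and a known likelihood. Here each subject carries an unknown function, the observations are unbounded, and the error law is unknown.

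Gaussian deconvolution in Wasserstein distance is treated by Dedecker and Michel (2013), and logarithmic rates for fully observed curves by Lei (2020). To our knowledge, (1.1) and (1.2) are new.

### 1.2. Discussion

The method combines several ideas, whose origins are as follows.

- From $m$ visits one can estimate without bias polynomials of degree $m$ in the subject's own sampling distribution. The output probabilities of a quantum algorithm are polynomials whose degree is proportional to the number of queries (Beals, Buhrman, Cleve, Mosca and de Wolf (2001)). By averaging over subjects, we can therefore estimate the output law of such an algorithm without running it.
- Kothari and O'Donnell (2023) estimate a mean from $k$ quantum queries with error of order $1/k$, assuming only a finite variance. Theorem 3.1 borrows their complex phases and their bisection scheme. Our proof is classical, and gives the mean-square and total variation bounds needed here.
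- The curves enter through a multilevel version of Nguyen's projection estimator, as in Krieg (2019), and through stochastic quadrature, as in Haber (1969).
- The lower bounds use oscillating perturbations, as is usual in deconvolution. For the law of $X$ we combine them with the construction of limited independence from linear codes (Alon, Babai and Itai (1986)).

Our numerical constants are very large. The estimators establish the rates, and are not proposed for use on data.

Section 2 gives the model. Sections 3 and 4 treat the law of a random effect and the law of $X$. All proofs are in Section 5.

## 2. Model and PCA Method

Let $X,X_1,\dots,X_n$ be i.i.d. measurable processes on $[0,1]$, with law $Q$ on $L_2([0,1])$. For $n\ge3$ and $m\ge1$ we observe the *visits* $(T_{ij},Y_{ij})$, where
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij}.\tag{2.1}$$
We assume the following.

- The times $T_{ij}$ are i.i.d. uniform on $[0,1]$.
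- The errors are i.i.d. and centred, with $E\epsilon_{11}^2\le\sigma^2$ for some $\sigma\in[0,1]$.
- The curves, times and errors are mutually independent.

### 2.1. Random effects and the loss

Write $\mu$ and $\omega$ for the mean and covariance of $X$, and $\|\cdot\|$ for the $L_2$ norm. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\eta_1,\eta_2,\dots$ be the eigenvalues and eigenfunctions of $\omega$. Then
$$X=\mu+\sum_q\zeta_q\eta_q,\qquad\zeta_q=\langle X-\mu,\eta_q\rangle.$$
We first study the law $\nu_\eta$ of $\zeta=\langle X,\eta\rangle$ for a given $\eta$, and return to $\zeta_q$ in Subsection 3.4.

The loss is the Wasserstein distance $W$ of order one, the smallest expected distance over all couplings. On the line it is the $L_1$ distance between distribution functions.

### 2.2. Regularity classes

Fix an integer $N\ge0$. Let $V_j$ consist of the functions that are polynomials of degree at most $N$ on each dyadic interval of length $2^{-j}$. These are the scaling spaces of the multiwavelets of Alpert (1993). Let $P_j$ be the orthogonal projection on $V_j$. The orthonormal basis $\mathcal E_j$ of rescaled Legendre polynomials satisfies
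$$\sum_{e\in\mathcal E_j}e(t)^2\le(N+1)^22^j.\tag{2.2}$$

For $0<\alpha<N+1$ and $L>0$, let $\mathcal M=\mathcal M(\alpha,L,\sigma)$ be the set of models (2.1) in which
$$E\|X\|^4\le L^4,\qquad E\|X-P_jX\|^2\le L^22^{-2j\alpha}\quad(j\ge0).\tag{2.3}$$
Let $\mathcal G\subset\mathcal M$ be the submodel with $N(0,\sigma^2)$ errors. Constants $c,C$ may depend on $N,\alpha,L$ and on other quantities fixed in a statement, but never on $n,m,\sigma$.

**Comment 2.1.** The second condition in (2.3) involves only $\mu$ and $\omega$. It holds for some $L$ if $\mu\in B^\alpha_{2,\infty}$ and $\omega$ is Hölder of order $2\alpha$. Indeed, the covariance contributes
$$\int_I\omega(t,t)\,dt-\sum_{e\in\mathcal E_j}\iint_{I\times I}\omega(s,t)e(s)e(t)\,ds\,dt$$
on a dyadic interval $I$. This expression vanishes for polynomials of total degree at most $2N+1$, so it is $O(|I|^{1+2\alpha})$ by Taylor's formula. Brownian motion and the Poisson process have $\alpha=1/2$.

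## 3. Estimation of the Law of a Random Effect

### 3.1. A signed measure for one subject

The plug-in method represents a subject by a point mass at an estimated score. We use a signed measure instead, whose expectation is much more concentrated. For $H>0$ put
$$\varphi_H(x)=\frac{x^2}{H+|x|}\le\min\Big(\frac{x^2}H,|x|\Big).$$

**Theorem 3.1.** *For each integer $k\ge3$ there is a finitely supported signed measure $\Lambda_{k,H}(z)$ on $\mathbb R$, measurable in $z\in\mathbb R^k$ and $H>0$, with the following properties.*

*(a) It has mass one and total variation at most $3^k$. Its support lies within distance $H$ of the median of $z_1,z_2,z_3$.*

*(b) If $Z_1,\dots,Z_k$ are i.i.d. and integrable with mean $\zeta$, then $\bar\Lambda=E\Lambda_{k,H}(Z_1,\dots,Z_k)$ is a probability measure. For a universal constant $C_0$,*
$$\Big(\int(x-\zeta)^2\,d\bar\Lambda(x)\Big)^{1/2}\le C_0\Big(\frac H{k^2}+E\varphi_H(Z_1-\zeta)\Big).\tag{3.1}$$

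**Comment 3.1.** If $Z_1$ has standard deviation $v>0$, the choice $H=kv$ gives the error $2C_0v/k$, compared with $v/\sqrt k$ for the sample mean. The price is the factor $3^k$. An average over $n$ subjects absorbs it when $k$ is a small multiple of $\log n$.

### 3.2. The wavelet estimator: upper bound

Suppose that $m\ge6$ and $n\ge18$. Otherwise let $\hat\nu$ be the point mass at zero.

*First step.* For each subject, start from $\tilde X_{-1}=0$. At level $j\ge0$, take a new set $S_j$ of $2^{2N+3}(N+1)^22^j$ visits and put
$$\tilde X_j=\tilde X_{j-1}+\sum_{e\in\mathcal E_j}\Big[\frac1{|S_j|}\sum_{(T,Y)\in S_j}\big(Y-\tilde X_{j-1}(T)\big)e(T)\Big]e.$$
Let $\tilde X$ be the last of these functions that can be computed from the first $\lfloor m/2\rfloor$ visits.

*Second step.* Let
$$k=\max\Big\{3,\Big\lfloor\min\Big(\frac m2,\frac{\log n}{10}\Big)\Big\rfloor\Big\},\qquad b=\Big\lfloor\frac m{2k}\Big\rfloor.$$
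Form $k$ disjoint blocks of $b$ unused visits. From block $l$ compute
$$Z_l=\langle\tilde X,\eta\rangle+\frac1b\sum_{(T,Y)}\big(Y-\tilde X(T)\big)\eta(T).\tag{3.2}$$
We write $Z_{il}$ for this variable in subject $i$.

*Third step.* With $n'=\lfloor n/2\rfloor$, put
$$\hat H=\frac1{\sqrt n}+k\Big(\frac1{n'}\sum_{i\le n'}(Z_{i1}-Z_{i2})^2\Big)^{1/2},\qquad
\tilde\nu=\frac1{n-n'}\sum_{i>n'}\Lambda_{k,\hat H}(Z_{i1},\dots,Z_{ik}).$$
Let $\hat\nu$ be a probability on the support of $\tilde\nu$ whose distribution function is closest in $L_1$ to that of $\tilde\nu$. This estimator does not use $\alpha$, $L$ or $\sigma$.

**Theorem 3.2.** *Fix $M>0$ and let $\|\eta\|_\infty\le M$. For all $0<\alpha<N+1$, $L>0$ and $\sigma\in[0,1]$,*
$$\sup_{\mathcal M}E\,W(\hat\nu,\nu_\eta)\le C\,r(\sigma).$$
*Another estimator, which uses $\alpha$ and $\sigma$, has risk at most $C\,r(\sigma_*)$ over $\mathcal G$.*

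**Corollary 3.1.** *Fix $q$ and $M$, and let $f_1,\dots,f_q$ be bounded by $M$. The joint law of $(\langle X,f_1\rangle,\dots,\langle X,f_q\rangle)$ can be estimated over $\mathcal M$ with risk at most*
$$C\Big(\frac{\sigma+m^{-\alpha}}{\sqrt{m\ell}}+n^{-1/(8q+8)}\Big).$$

### 3.3. Lower bound

**Theorem 3.3.** *Fix a bounded function $\eta$ that is not zero almost everywhere. Then*
$$\inf_{\hat\tau}\sup_{\mathcal M}E\,W(\hat\tau,\nu_\eta)\ge c\,r(\sigma),\qquad
\inf_{\hat\tau}\sup_{\mathcal G}E\,W(\hat\tau,\nu_\eta)\ge c\,r(\sigma_*),$$
*where $\hat\tau$ ranges over all estimators.*

**Comment 3.2.** For fixed $\sigma>0$, the law of a random effect is estimable at the root-$n$ rate if and only if $m\gtrsim n/\log n$. For $\sigma=0$ the threshold is $(n/\log n)^{1/(2\alpha+1)}$. By comparison, $m\gtrsim n^{1/(2s)}$ noisy visits suffice for a mean function of regularity $s$ (Nguyen (2009)).

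### 3.4. The case of unknown mean and eigenfunction

Let $\mathcal M_{q,g}$ be the part of $\mathcal M$ in which
$$\sup_tEX(t)^4\le L^4,\qquad|\lambda_l-\lambda_q|\ge g\quad\text{for all }l\ne q.$$
Since $\eta_q$ is defined only up to sign, the loss is now the smaller of the distances to the laws of $\zeta_q$ and $-\zeta_q$.

**Theorem 3.4.** *Fix $q\geq1$ and $g>0$, and let $\alpha\ge1/3$. The minimax risk for the law of $\zeta_q$ is at most $C\,r(\sigma)$ over $\mathcal M_{q,g}$, and at most $C\,r(\sigma_*)$ over $\mathcal M_{q,g}\cap\mathcal G$. For $q=1$ and sufficiently small $g$, both orders are exact.*

**Comment 3.3.** We do not claim that the restriction $\alpha\ge1/3$ is necessary.

## 4. Estimation of the Law of the Process

### 4.1. Projection estimation

We apply Theorem 3.1 to all coefficients of $P_jX$ at once. Let $c_0>0$ be a small constant. If $c_0\ell<1$, use the point mass at zero. Otherwise let $K=2^j$ be the largest power of two such that
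$$K\le c_0\ell,\qquad\sigma K^{\alpha+1}\le\sqrt{m\ell},\tag{4.1}$$
and put
$$k=\lfloor3c_0\ell/K\rfloor,\qquad b=\lfloor m/\ell\rfloor,\qquad H=k^2K^{-\alpha-1/2}.$$

Cut each dyadic interval of length $1/K$ into $2N+1$ equal pieces. Let $\mathcal A$ be the event that a subject has at least $2(N+1)kb$ visits in every piece.

Take $e\in\mathcal E_j$ with support $I$. A *replicate* for $e$ uses two new visits from each piece of $I$. Let $\tilde f$ be the polynomial of degree at most $N$ that interpolates the first of these visits in the $N+1$ odd-numbered pieces. The value of the replicate is
$$\int_I\tilde fe+\frac{|I|}{2N+1}\sum_{\text{second visits}}\big(Y-\tilde f(T)\big)e(T).\tag{4.2}$$

On $\mathcal A$, let $Z_{e1},\dots,Z_{ek}$ be averages of $b$ replicates each, with no visit used twice. Identifying $V_j$ with its coordinates, attach to the subject the signed measure
$$\Lambda=\frac{\mathbf 1_{\mathcal A}}{P(\mathcal A)}\bigotimes_{e\in\mathcal E_j}\Lambda_{k,H}(Z_{e1},\dots,Z_{ek}).\tag{4.3}$$
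The estimator averages these measures over the subjects and rounds the result to a probability on a finite net, as in Lemma 5.1 below.

### 4.2. Minimax rate and identification

**Theorem 4.1.** *For $0<\alpha<N+1$, $L>0$ and $\sigma\in[0,1]$,*
$$\inf_{\hat Q}\sup_{\mathcal M}E\,W(\hat Q,Q)\asymp R(\sigma),\qquad
\inf_{\hat Q}\sup_{\mathcal G}E\,W(\hat Q,Q)\asymp R(\sigma_*).$$

Call two models *indistinguishable* if they give the same law to the $m$ visits of a subject.

**Corollary 4.1.** *Fix $\eta$ as in Theorem 3.3. The largest Wasserstein distance between the targets of two indistinguishable models has the following exact order.*

| Target | In $\mathcal M$ | In $\mathcal G$ |
|---|---|---|
| Law of $\langle X,\eta\rangle$ | $m^{-\alpha-1}+\sigma/m$ | $m^{-\alpha-1}$ |
| Law of $X$ | $m^{-\alpha}+(\sigma/m)^{\alpha/(\alpha+1)}$ | $m^{-\alpha}$ |

**Comment 4.1.** The integral of one $\alpha$-Hölder function can be computed from $m$ queries with error $m^{-\alpha}$ by deterministic methods, $m^{-\alpha-1/2}$ by randomized methods, and $m^{-\alpha-1}$ by quantum methods (Novak (2001)). Ordinary random visits reach the last order when the target is the law of the integral in a population.

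**Comment 4.2.** Fix $\sigma>0$. The classical rate for recovering one curve is $m^{-\alpha/(2\alpha+1)}$. With enough subjects, the law of the curves is recovered at the faster rate $m^{-\alpha/(\alpha+1)}$, even with an unknown error law. The rate $(\log n)^{-\alpha}$ of fully observed curves is reached if and only if $m\gtrsim(\log n)^{2\alpha+1}$.

## 5. Proofs

### 5.1. The signed measure

The function $\varphi_H$ is convex and satisfies $\varphi_H(2x)\le4\varphi_H(x)$. Hence
$$\varphi_H(x+x')\le2\varphi_H(x)+2\varphi_H(x').\tag{5.1}$$
By scaling, it is enough to prove Theorem 3.1 for $H=1$. Write $\varphi=\varphi_1$ and $\beta=E\varphi(Z_1-\zeta)$.

*Step 1: a coin that compares $\zeta$ with a given point.* Fix $x\in\mathbb R$ and $h\in(0,1]$, and put
$$D=Z_1-x,\quad y=\sqrt{\frac h{1+h}},\quad z_0=\frac{1-y}{1+y},\quad U=\frac{\mathrm iD-y}{\mathrm iD+y},\quad d(h)=\Big\lceil\frac3{\sqrt h}\Big\rceil.$$
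Since $|U|=1$, the function
$$F(z)=E\frac{1+zU}{1-zU}=1+2\sum_{j\ge1}a_jz^j,\qquad a_j=EU^j,$$
has positive real part on the unit disc. So does $1/F(z)=\sum_jb_jz^j$, where $b_0=1$. Carathéodory's lemma states that the coefficients of such a function satisfy $|b_j|\le2$ (Duren (1983, Chap. 2)).

Let $d=d(h)$ and $G=y\sum_{j\le d}b_jz_0^j$. We have $(1+z_0)/(1-z_0)=1/y$, $z_0\le e^{-2y}$ and $y\ge\sqrt{h/2}$. Therefore
$$|G|\le1,\qquad|G-y/F(z_0)|\le z_0^d\le e^{-4}.$$

With $t=(\zeta-x)/h$, a direct calculation gives
$$\frac{F(z_0)}y=1+\frac1hE\frac{\mathrm iD}{1+\mathrm iD}=1+\mathrm it+\frac1hE\frac{D^2}{1+\mathrm iD}.$$
Both this number and $1+\mathrm it$ have real part at least one. Their reciprocals thus differ by at most $\sqrt2\,E\varphi(D)/h$. It follows that $\pi(x,h)=(1-\operatorname{Im}G)/2$ always lies in $[0,1]$, and that
$$\Big|2\pi(x,h)-1-\frac t{1+t^2}\Big|\le\frac{\sqrt2\,E\varphi(Z_1-x)}h+e^{-4}.\tag{5.2}$$

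The recursion $b_j=-2\sum_{l=1}^ja_lb_{j-l}$ shows that, for $j\geq1$, $b_j$ is a polynomial of degree at most $j$ in $a_1,\dots,a_j$. The absolute values of its coefficients sum to at most $2\cdot3^{j-1}$. In $G$, replace each monomial $a_{l_1}\cdots a_{l_s}$ by $U_1^{l_1}\cdots U_s^{l_s}$, where $U_1,\dots,U_d$ come from $d$ separate observations. The result is unbiased for $G$ and has modulus at most $3^d$. This gives an unbiased estimator $\hat\pi(x,h)$ of $\pi(x,h)$ with
$$|\hat\pi|+|1-\hat\pi|\le3^{d(h)}.\tag{5.3}$$

*Step 2: a search with ideal coins.* Let $h_j=10^{-3}(3/4)^j$. Let $J\ge0$ be the largest integer such that
$$3+\sum_{j<J}\big(200(J-j)+1\big)\,d(h_j)\le k.$$
For every $J$ the left side is at most $Ch_J^{-1/2}$, so maximality gives $h_J\le C/k^2$.

Start at the median $x_0$ of $Z_1,Z_2,Z_3$. At stage $j<J$, toss $200(J-j)+1$ independent coins with heads probability $\pi(x_j,h_j)$. Put $x_{j+1}=x_j+h_j$ if heads are in the majority, and $x_{j+1}=x_j-h_j$ otherwise. In all cases $|x_J-x_j|\le4h_j$.

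Suppose that $|x_j-\zeta|\le4h_j$ and $h_j\ge100\beta$. By (5.1), the right side of (5.2) is at most $\sqrt2(0.02+0.032)+e^{-4}<0.1$. There are two cases.

- If $|x_j-\zeta|\le2h_j$, either move gives $|x_{j+1}-\zeta|\le3h_j=4h_{j+1}$.
- Otherwise $|t|/(1+t^2)\ge4/17$, so $2\pi-1$ has the sign of $\zeta-x_j$ and modulus at least $0.1$. By Hoeffding's inequality, the move is towards $\zeta$ except with probability $e^{-(J-j)}$. Such a move again gives $|x_{j+1}-\zeta|\le4h_{j+1}$.

Let $J'$ be the smaller of $J$ and the first index with $h_j<100\beta$. On the event $|x_0-\zeta|\le4h_0$, let $\tau$ be the first $j<J'$ with $|x_{j+1}-\zeta|>4h_{j+1}$, or $J'$ if there is none. Then $|x_J-\zeta|\le8h_\tau$. Since $16/9<e$,
$$E\big[(x_J-\zeta)^2;\,|x_0-\zeta|\le4h_0\big]\le64h_{J'}^2+64\sum_{j<J}h_j^2e^{-(J-j)}\le C(\beta^2+h_J^2).$$

On the complementary event, $|x_J-\zeta|\le2|x_0-\zeta|$. At least two of $Z_1,Z_2,Z_3$ are no closer to $\zeta$ than $x_0$, and $|u|\le C\varphi(u)$ for $|u|>4h_0$. So on this event
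$$(x_J-\zeta)^2\le C\sum_{l<l'\le3}\varphi(Z_l-\zeta)\varphi(Z_{l'}-\zeta),$$
and the right side has expectation at most $C\beta^2$. Thus the law of $x_J$ satisfies (3.1).

*Step 3: removing the coins.* Reserve a separate batch of $d(h_j)$ observations among $Z_4,\dots,Z_k$ for each toss of stage $j$. Given $x_0$, a complete sequence of outcomes determines $x_1,\dots,x_J$. Its probability is a product of factors $\pi(x_j,h_j)$ and $1-\pi(x_j,h_j)$. Replace each factor by its estimator from the reserved batch, and place the resulting weight at $x_J$. The sum over all sequences is $\Lambda_{k,1}$.

The batches are independent, so $E\Lambda_{k,1}$ is the law of $x_J$. Summing over the tosses from last to first shows that the mass is one and, by (5.3), that the total variation is at most $3^k$. Finally $|x_J-x_0|\le4h_0<1$. ∎

### 5.2. Random effect: upper bound for arbitrary errors

We prove the first part of Theorem 3.2. If $m<6$ or $n<18$, then $r(\sigma)\ge c$ and there is nothing to prove.

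*The first two steps.* Given $X$ and $\tilde X_{j-1}$, the mean of $\tilde X_j$ is $P_jX$. By (2.2), the numbers $u_j=E\|X-\tilde X_j\|^2$ satisfy
$$u_j\le L^24^{-j\alpha}+2^{-2N-3}(u_{j-1}+\sigma^2),\qquad u_{-1}\le L^2.$$
Induction gives $u_j\le2L^24^{-j\alpha}+\sigma^2$. The last level has $2^j\ge cm$, so $E\|X-\tilde X\|^2\le C(m^{-2\alpha}+\sigma^2)$.

Given $(X,\tilde X)$, the variables (3.2) are i.i.d. with mean $\zeta$. Moreover
$$v^2:=E(Z_1-\zeta)^2\le\frac{M^2}b\big(E\|X-\tilde X\|^2+\sigma^2\big)\le\frac{C(\sigma+m^{-\alpha})^2}b.\tag{5.4}$$
Put $\rho=n^{-1/2}+v/k$. Since $k\asymp\ell$ and $b\asymp m/k$, we have $\rho\le Cr(\sigma)\le C$. It remains to bound the risk by $C\rho$.

*Decomposition.* Let $F$ and $\tilde F$ be the distribution functions of $\nu_\eta$ and $\tilde\nu$. Replace $F$ by its average between consecutive atoms of $\tilde\nu$, and by $0$ and $1$ on the two outer intervals. This produces a competitor for $\hat\nu$ and does not increase the distance to $\tilde F$. Hence $W(\hat\nu,\nu_\eta)\le2\|\tilde F-F\|_1$.

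For $i>n'$ let $\Lambda_i$ be the signed measure of subject $i$, and put
$$\Gamma_i(x)=\Lambda_i((-\infty,x])-\mathbf 1\{\langle X_i,\eta\rangle\le x\}.$$
Write $\bar\Gamma$ for their average, $\Gamma$ for a generic one, and $E'$ for expectation given the first $n'$ subjects. Then
$$\tilde F-F=(F_n-F)+E'\Gamma+(\bar\Gamma-E'\Gamma),$$
where $F_n$ is the empirical distribution function of the true scores with $i>n'$. The fourth moment gives
$$E\|F_n-F\|_1\le Cn^{-1/2}\int\sqrt{F(1-F)}\le Cn^{-1/2}.$$

*The bias.* Theorem 3.1(b), applied given $(\hat H,X,\tilde X)$, couples $E'\Lambda_i$ with $\nu_\eta$. Together with Jensen's inequality it gives
$$E\|E'\Gamma\|_1\le C_0\big(k^{-2}E\hat H+E\varphi_{\hat H}(D_0)\big),$$
where $D_0=Z_1-Z_2$ comes from a subject with $i>n'$. The first term is at most $C\rho$.

For the second, put $D_i=Z_{i1}-Z_{i2}$ and $S^2=\sum_{i=0}^{n'}D_i^2$. Since $k^2\le n'$, we have $\hat H+|D_0|\ge kS/\sqrt{n'}$. By exchangeability, with $0/0=0$,
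$$E\varphi_{\hat H}(D_0)\le\frac{\sqrt{n'}}kE\frac{D_0^2}S=\frac{\sqrt{n'}\,ES}{k(n'+1)}\le\frac{\sqrt2\,v}k.$$

*The fluctuation.* By Theorem 3.1(a), $|\Gamma|\le3^k$, and $\Gamma(x)=0$ when $|x-\zeta|$ exceeds
$$w=\hat H+\sum_{l\le3}|Z_l-\zeta|.$$
Also $(Ew^2)^{1/2}\le3k^2\rho$. Take $A=n^{1/6}$. The Cauchy-Schwarz inequality and $\rho\ge n^{-1/2}$ give
$$E\int_{-A}^A|\bar\Gamma-E'\Gamma|\le C\Big(\frac{A\,9^kEw}n\Big)^{1/2}\le C3^kk\,n^{-1/6}\rho.$$
The contribution of $|x|>A$ is at most
$$4\cdot3^kE\big[w\mathbf 1\{|\zeta|+w>A\}\big]\le\frac{4\cdot3^k}AE\big[w(|\zeta|+w)\big]\le C3^kk^4n^{-1/6}\rho.$$
Both bounds are at most $C\rho$, because $3^k\le27n^{0.11}$. ∎

### 5.3. Joint laws, the process and Gaussian errors: upper bounds

**Lemma 5.1.** *Let $\mathcal N$ be a finite subset of a separable Hilbert space. Let $\Lambda_1,\dots,\Lambda_n$ be i.i.d. random signed measures on that space, with total variation at most $B$, whose expectation $\bar\Lambda$ is a probability. One can compute from them a probability $\hat Q$ such that, for every $Q$,*
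$$E\,W(\hat Q,Q)\le2W(\bar\Lambda,Q)+\int\operatorname{dist}(x,\mathcal N)\,dQ(x)+\frac{\operatorname{diam}(\mathcal N)\,|\mathcal N|\,B}{\sqrt n}.\tag{5.5}$$

*Proof.* Let $\Pi$ be a nearest-point map onto $\mathcal N$. Push $n^{-1}\sum_i\Lambda_i$ forward by $\Pi$. Its expected $\ell_1$ distance to $\Pi_\#\bar\Lambda$ is at most $|\mathcal N|B/\sqrt n$. Let $\hat Q$ be a nearest probability vector, which at most doubles this distance. Then $E\,W(\hat Q,\Pi_\#\bar\Lambda)$ is bounded by the last term of (5.5). The other two terms follow from $\|\Pi x'-x\|\le2\|x'-x\|+\operatorname{dist}(x,\mathcal N)$. ∎

*Proof of Corollary 3.1.* We may assume $m\ge6q$. Take
$$k=\max\Big\{3,\Big\lfloor\frac1q\min\Big(\frac m2,\frac{\log n}{10}\Big)\Big\rfloor\Big\},\quad b=\Big\lfloor\frac m{2qk}\Big\rfloor,\quad H=\frac{k(\sigma+m^{-\alpha})}{\sqrt b}.$$
Compute (3.2) on $k$ separate blocks for each function, and form the product of the $q$ signed measures. The factors are independent given $(X,\tilde X)$. By (3.1) and (5.4), the first term of (5.5) is at most $C(\sigma+m^{-\alpha})/\sqrt{m\ell}$.

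Let $\mathcal N$ be the grid of mesh $1/A$ in $[-A,A]^q$, with $A=n^{1/(8q+8)}$. The second term is at most $C/A$. Since $B\le Cn^{0.11}$, the third is at most $Cn^{-0.14}/A$. ∎

*Upper bound of Theorem 4.1 over $\mathcal M$.* We may assume $c_0\ell\ge1$. By (4.1), $K^{-\alpha}\le CR(\sigma)$.

We first bound $B$. There are $s=(2N+1)K$ pieces, each of which needs $u=2(N+1)kb$ visits. For small $c_0$ we have $2su\le m$. A Poisson variable with integer mean $u\ge1$ lies in $[u,2u]$ with probability at least a universal $c_1>0$. So independent Poisson counts in the pieces realize $\mathcal A$, using at most $m$ points, with probability at least $c_1^s$. Adding points preserves $\mathcal A$, hence $P(\mathcal A)\ge c_1^s$. The total variation of (4.3) is therefore at most
$$B=c_1^{-s}3^{(N+1)Kk}\le n^{Cc_0},$$
with $C$ independent of $c_0$.

Next we bound the bias. Condition on $X$ and on the piece containing each visit. The times are then independent and uniform on their pieces, so the replicates are independent and (4.2) is unbiased for $\langle X,e\rangle$.

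Because the interpolation nodes are separated, (4.2) has the form $\sum_aw_aY_a$, with weights that depend only on the times and satisfy $|w_a|\le CK^{-1/2}$. The rule is exact for polynomials of degree at most $N$. Its error is thus
$$\sum_aw_a(X-P_jX)(T_a)+\sum_aw_a\epsilon_a.$$
Consequently $Z_{e1}-\langle X,e\rangle=D'+D''$, where conditionally
$$E|D'|\le C\|X-P_jX\|_{L_2(I)},\qquad ED''^2\le C\sigma^2/(bK).$$

Since $k^2b\asymp m\ell/K^2$, (4.1) gives $ED''^2/H\le CK^{-\alpha-1/2}$. By (3.1) and (5.1), the mean-square error in coordinate $e$ is at most
$$C\big(K^{-2\alpha-1}+\|X-P_jX\|_{L_2(I)}^2\big).$$
Sum over $e$, and use (2.3) and the independence of $\mathcal A$ and $X$. This shows that $\bar\Lambda=E\Lambda$ is a probability with $W(\bar\Lambda,Q)\le CK^{-\alpha}$.

Finally we choose the net. Put $P_{-1}=0$. For $0\le l\le j$, the detail $(P_l-P_{l-1})X$ lies in a space of dimension at most $(N+1)2^l$, and has second moment at most $s_l^2=4^\alpha L^24^{-l\alpha}$. Let $\varepsilon_l=K^{-\alpha}2^{l-j}$, and take a minimal $\varepsilon_l$-net of the ball of radius $s_l^2/\varepsilon_l$ in that space. The expected distance from the detail to this net is at most $2\varepsilon_l$.

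Let $\mathcal N$ be the sum of these nets. Then
$$E\operatorname{dist}(X,\mathcal N)\le CK^{-\alpha},\quad\operatorname{diam}(\mathcal N)\le CK^{\alpha+1},\quad\log|\mathcal N|\le C\sum_{l\le j}2^l(1+j-l)\le CK.$$
For small $c_0$, the last term of (5.5) is at most $Cn^{-1/4}\le C\ell^{-\alpha}$. ∎

*A band-limited density.* From now on, $p$ is the density proportional to $(\sin x/x)^6$, rescaled to have variance one. It is symmetric and has a finite fourth moment. Its characteristic function is a B-spline, so there are $u_0\ge2$ and $c_2>0$ with
$$0\le\hat p(u)\le e^{-c_2u^2}\mathbf 1\{|u|<u_0\}.\tag{5.6}$$
Thus $p$ is entire, of exponential type at most $u_0$. The Plancherel-Pólya inequality (Boas (1954, Thm. 6.7.1)) states that
$$\int|p(x+\mathrm iy)|\,dx\le e^{u_0|y|}.\tag{5.7}$$

*Upper bounds over $\mathcal G$ in Theorems 3.2 and 4.1.* Let $t^2=\log n/(10u_0^2m)$. If $t<1$ or $\sigma=0$, then $\sigma_*\asymp\sigma$ and the bounds are already proved. Otherwise $\ell=m$, and $\sigma'=\sigma/t$ is of order $\sigma_*$.

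Let $\gamma$ be standard normal and put $\kappa(x)=E\,p(x+\mathrm it\gamma)$. This real function has Fourier transform $\hat p(u)e^{t^2u^2/2}$, so $\kappa*N(0,t^2)=p$. By (5.7), $\|\kappa\|_1\le2e^{u_0^2t^2/2}\le e^{u_0^2t^2}$.

Take the signed measure $\Lambda(T,Y)$ of one subject, either from Corollary 3.1 with $q=1$ or from (4.3), tuned to the noise level $\sigma'$. Replace it by
$$\int_{\mathbb R^m}\Lambda(T,Y+\sigma'x)\prod_{j=1}^m\kappa(x_j)\,dx.$$
Its expectation is that of $\Lambda$ under errors with density $p(\cdot/\sigma')/\sigma'$. The bound $B$ is multiplied by at most $\|\kappa\|_1^m\le n^{1/10}$, and both applications of Lemma 5.1 above leave room for this factor.

The risks are therefore at most $C(r(\sigma')+n^{-1/16})$ and $CR(\sigma')$. Since $m\le\log n$, we have $n^{-1/16}\le Cm^{-\alpha-1}\le Cr(\sigma')$. ∎

### 5.4. Lower bounds

We use Le Cam's inequality. If two targets are at distance at least $\Delta$, and the laws of the data are at total variation distance $V$, then the maximal risk is at least $\Delta(1-V)/2$. This remains true when one hypothesis is a mixture of models whose targets are all at distance at least $\Delta$ from the other.

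**Lemma 5.2.** *Let $\xi$ have density $p$, and observe at most $s$ variables $Y_j=b_j\xi+\epsilon_j$, with fixed $|b_j|\le b$. For $t\ge4u_0$ put $\beta=E|E(e^{\mathrm it\xi}\mid Y)|$.*

*(a) If there are no observations, then $\beta=0$.*

*(b) If the errors have density $p(\cdot/\sigma)/\sigma$ and $t\ge2u_0sb/\sigma$, then $\beta=0$.*

*(c) If the errors are $N(0,\sigma^2)$, then $\beta\le\exp\{-t^2\sigma^2/(4sb^2)\}$.*

*Proof.* Part (a) says that $\hat p(t)=0$. In (b),
$$Ee^{\mathrm it\xi+\mathrm i\sum w_jY_j}=\hat p\Big(t+\sum b_jw_j\Big)\prod\hat p(\sigma w_j)$$
vanishes for all $w$ by (5.6). Hence the conditional expectation is zero.

In (c) we may assume that some $b_j\neq0$. A sufficient statistic is $\xi+\tau\gamma$, with $\gamma$ standard normal and $\tau^2\ge\sigma^2/(sb^2)$. A shift of contour and (5.7) give
$$\beta=\int\big|E\,p(y-\tau\gamma)e^{-\mathrm it\tau\gamma}\big|\,dy
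=e^{-t^2\tau^2/2}\int\big|E\,p(y-\tau\gamma+\mathrm it\tau^2)\big|\,dy\le e^{-t^2\tau^2/2+u_0t\tau^2}.$$
The last exponent is at most $-t^2\tau^2/4$. ∎

Fix a smooth function $\phi\ge0$, supported in $[-1,1]$, whose integer translates sum to one.

*Proof of Theorem 3.3.* Choose a smooth $\phi_0$ with $|\phi_0|\le1$ and $\langle\phi_0,\eta\rangle>0$. For $1\le l\le K$, let $\phi_l$ be the 1-periodic version of $\phi(Kt-l)$. With $\xi_0,\dots,\xi_K$ i.i.d. of density $p$, let $Q_0$ be the law of
$$X=a\xi_0\phi_0+aK^{-\alpha}\sum_{l=1}^K\xi_l\phi_l.\tag{5.8}$$
For $l\geq1$, polynomial approximation gives
$$\|\phi_l-P_j\phi_l\|^2\le CK^{-1}\min\{1,(K2^{-j})^{2N+2}\}\le CK^{-1}(K2^{-j})^{2\alpha}.\tag{5.9}$$
So for a small constant $a\le1$, every law with density at most $2$ with respect to $Q_0$ satisfies (2.3) and $\sup_tEX(t)^4\le L^4$.

Put $w_l=K\langle\phi_l,\eta\rangle$. Then $|w_l|\le\|\eta\|_\infty$, and $\sum_lw_l\phi_l\to\eta$ in $L_1$ as $K\to\infty$. Hence, for large $K$, a fixed fraction of the $|w_l|$ exceed some $c_3>0$. Choose $K=Cm\ge12$ so that at least $3m$ of them do.

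Let $\mathcal D$ denote the data of one subject. Suppose that $\theta>0$ satisfies, under $Q_0$,
$$E\big|E(e^{\mathrm i\theta\zeta}\mid\mathcal D)\big|\le\frac1{4n}.\tag{5.10}$$
Define
$$dQ_\pm=\Big(1\pm\tfrac12(\cos\theta\zeta-E\cos\theta\zeta)\Big)dQ_0.$$
These densities lie in $[1/3,5/3]$. By (5.10), the two laws of the whole sample are within $1/4$ in total variation.

The characteristic function of $\zeta$ under $Q_0$ is nonnegative, so
$$E_+\cos\theta\zeta-E_-\cos\theta\zeta=\operatorname{Var}(\cos\theta\zeta)\ge1/3.$$
The two laws of $\zeta$ are thus at distance at least $1/(3\theta)$, and the minimax risk is at least $1/(8\theta)$. We verify (5.10) in three ways, noting that revealing more variables can only increase its left side.

*Roughness.* Reveal $\xi_0$ and every $\xi_l$ for which $\phi_l$ is nonzero at a visit time. At least $m$ indices with $|w_l|\ge c_3$ remain hidden. By (5.6), the left side of (5.10) is at most
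$$e^{-c_2mu^2}\mathbf 1\{u<u_0\},\qquad u=\theta ac_3K^{-\alpha-1}.$$
Take $u=\min\{u_0,(\log(4n)/(c_2m))^{1/2}\}$. Then $\theta\le Cm^\alpha\sqrt{m\ell}$, whatever the error law.

*Gaussian errors.* Let $\sigma>0$, and reveal $\xi_1,\dots,\xi_K$. Given the times, apply Lemma 5.2(c) to $\xi_0$, with $s=m$, $b=1$ and $t=\theta a\langle\phi_0,\eta\rangle$. This gives (5.10) for some $\theta\le C\sqrt{m\log n}/\sigma$.

*Band-limited errors.* The same argument with Lemma 5.2(b) gives (5.10) for some $\theta\le Cm/\sigma$.

It remains to obtain the term $n^{-1/2}$. Take $\theta=u_0/(a\langle\phi_0,\eta\rangle)$, so that $E\cos\theta\zeta=0$, and use the densities $1\pm\cos(\theta\zeta)/(2\sqrt n)$. Their squared Hellinger distance is at most $1/(2n)$, so the samples are within $2^{-1/2}$ in total variation. The targets are at distance at least $c/\sqrt n$.

All four bounds apply to $\mathcal M$, and all but the band-limited one apply to $\mathcal G$. ∎

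*Lower bounds of Theorem 4.1.* Now let $\phi_l(t)=\phi(2Kt-2l+1)$, which is supported in the $l$th of $K$ equal cells. Put
$$X=aK^{-\alpha}\sum_{l=1}^K\xi_l\phi_l,\qquad\psi(x)=\cos(4u_0x).$$
Under $Q_0$ the $\xi_l$ are i.i.d. with density $p$, so $E\psi(\xi_l)=0$ and $E\psi(\xi_l)^2=1/2$.

For a word $v\in\{-1,1\}^K$, let $Q_v$ make the $\xi_l$ independent, with the symmetric densities $(1+v_l\psi)p$. For a list $\mathcal C$ of words, let $Q_{\mathcal C}$ be the average of the $Q_v$. By (5.9), all these laws satisfy (2.3) when $a$ is small.

Suppose that $\log|\mathcal C|\le K/32$. The function
$$f(\xi)=\max_{v\in\mathcal C}\sum_lv_l\psi(\xi_l)$$
is $4u_0\sqrt K$-Lipschitz on $\mathbb R^K$. Its mean is at least $K/2$ under $Q_{\mathcal C}$. Under $Q_0$, Hoeffding's lemma bounds its mean by $\sqrt{2K\log|\mathcal C|}\le K/4$. The map $\xi\mapsto X$ multiplies distances by $cK^{-\alpha-1/2}$. Hence
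$$W(Q_{\mathcal C},Q_0)\ge cK^{-\alpha}.\tag{5.11}$$

First draw $\lfloor e^{K/32}\rfloor$ words independently and uniformly. Unless two subjects select the same entry of the list, their curves are i.i.d. with law $Q_0$. For $K=\lceil C\log n\rceil$, a repetition has probability at most $1/4$. This gives the lower bound $c(\log n)^{-\alpha}$.

For the other terms we use a fixed list. Let $d=\lfloor K/32\rfloor$ and draw $w_1,\dots,w_K$ independently and uniformly from $\mathbb F_2^d$. Each nonempty subset sums to zero with probability $2^{-d}$, and there are at most $(e/\delta)^{\delta K}$ subsets of size at most $\delta K$. So for a universal $\delta>0$ and all large $K$, the $w_l$ can be chosen so that no such subset sums to zero.

Let $\mathcal C$ list the words $((-1)^{w_l\cdot z})_{l\le K}$, for $z\in\mathbb F_2^d$. Then
$$\frac{dQ_{\mathcal C}}{dQ_0}=1+\sum_{|S|>\delta K}\chi_S\prod_{l\in S}\psi(\xi_l),\qquad\chi_S\in\{0,1\}.$$
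At most $\delta K/2$ cells contain more than $s=2m/(\delta K)$ visits of a subject. So every $S$ in the sum includes at least $\delta K/2$ cells with at most $s$ visits. Under $Q_0$ the cells are independent given the times. The two laws of $\mathcal D$ are therefore within
$$2^K\beta^{\delta K/2}\tag{5.12}$$
in total variation, where $\beta$ is the bound of Lemma 5.2 with $t=4u_0$ and $b=K^{-\alpha}$. We combine (5.11) and (5.12) in three ways.

- If $K>2m/\delta$, then $s<1$ and $\beta=0$ for any error law. This gives $cm^{-\alpha}$.
- If $K^{\alpha+1}\ge m/(\delta\sigma)$, then $\beta=0$ for band-limited errors. This gives $c(\sigma/m)^{\alpha/(\alpha+1)}$ over $\mathcal M$.
- For Gaussian errors put $K_1=(m\log n/\sigma^2)^{1/(2\alpha+2)}$. We need the bound $cK_1^{-\alpha}$, which is already proved if $K_1\ge\log n$. Otherwise take $K=\lceil AK_1\rceil$ with a large constant $A$. Then (5.12) is at most $\exp\{(2A-u_0^2\delta^2A^2)\log n\}\le1/(4n)$.

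Together these give $cR(\sigma)$ over $\mathcal M$ and $cR(\sigma_*)$ over $\mathcal G$. ∎

*Proof of Corollary 4.1.* For every $n$, the targets of two indistinguishable models are within twice the minimax risk of each other. Letting $n\to\infty$ gives the upper bounds.

For the lower bounds, use the choices above that make the left side of (5.10), or the bound (5.12), equal to zero. These are $u=u_0$, $K>2m/\delta$, and the two band-limited cases. Each gives an indistinguishable pair at the stated distance. ∎

### 5.5. Unknown mean and eigenfunction

We prove Theorem 3.4. For the upper bounds we may assume that $n$ is large and $m\ge6$. Half of the subjects are used to estimate $\eta_q$.

*The covariance estimator.* Choose $K=2^J\asymp mn^{1/4}$, and put
$$\Psi_{ij}=Y_{ij}\sum_{e\in\mathcal E_J}e(T_{ij})\,e,\qquad\bar\Psi_i=\frac1m\sum_j\Psi_{ij}.$$
Let $\hat\omega$ be the average, over disjoint pairs $(i,i')$ of subjects, of
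$$\frac1{m(m-1)}\sum_{j\ne j'}\Psi_{ij}\otimes\Psi_{ij'}-\frac12\big(\bar\Psi_i\otimes\bar\Psi_{i'}+\bar\Psi_{i'}\otimes\bar\Psi_i\big).$$
Its mean is $\omega^\circ=P_J\omega P_J$. The error $\Delta=\hat\omega-\omega^\circ$ satisfies
$$E\langle f,\Delta f'\rangle^2\le\frac Cn\|f\|^2\|f'\|^2,\qquad E\|\Delta\|_{HS}^2\le\frac Cn\Big(1+\frac Km\Big)^2\le\frac C{\sqrt n}.\tag{5.13}$$
The first bound holds because each term $YY'(P_Jf)(T)(P_Jf')(T')$ involves two distinct visits, and so has second moment at most $C\|f\|^2\|f'\|^2$. For the second, expand around $P_JX_i$. Given $X_i$, the variables $\Psi_{ij}-P_JX_i$ are independent and centred, with second moment at most $CK(\|X_i\|^2+1)$.

*Bias of the score.* Define $A:L_2([0,1])\to L_2(\Omega)$ by $Af=\langle X-\mu,f\rangle$. It satisfies $\|Af\|\le L\|f\|_1$. Let $(\lambda^\circ,\eta^\circ)$ be the $q$th eigenpair of $\omega^\circ$.

The vectors $A\eta_q$ and $A\eta^\circ$ are $q$th eigenvectors of $AA^*$ and $AP_JA^*$, with squared norms $\lambda_q\geq g$ and $\lambda^\circ$. These operators differ in norm by at most $L^2K^{-2\alpha}$. By the Weyl and Davis-Kahan inequalities, $\lambda^\circ$ is at distance at least $g/2$ from zero and from the other eigenvalues, and for a suitable sign
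$$\|A(\eta^\circ-\eta_q)\|\le CK^{-2\alpha}.$$
Also $\eta^\circ=P_J\omega\eta^\circ/\lambda^\circ$, so $\|\eta^\circ\|_\infty\le M:=2(N+1)L^2/g$.

*Fluctuation of the score.* Let $(\hat\lambda,\hat\eta)$ be the $q$th eigenpair of $\hat\omega$ on $V_J$, with the sign chosen so that $\langle\hat\eta,\eta^\circ\rangle\ge0$. Let $S$ be the inverse of $\lambda^\circ-\omega^\circ$ on the orthogonal complement of $\eta^\circ$, with $S\eta^\circ=0$. Then $\|S\|\le2/g$.

The component of $\hat\eta$ orthogonal to $\eta^\circ$ equals $S\Delta\hat\eta-(\hat\lambda-\lambda^\circ)S\hat\eta$, and $|\hat\lambda-\lambda^\circ|\le\|\Delta\|$. Hence
$$\|\hat\eta-\eta^\circ\|\le C\|\Delta\|,\qquad\|\hat\eta-\eta^\circ-S\Delta\eta^\circ\|\le C\|\Delta\|^2.$$
By (5.13),
$$E\|AS\Delta\eta^\circ\|^2=\sum_l\lambda_lE\langle S\eta_l,\Delta\eta^\circ\rangle^2\le C/n.$$
Let $\bar\eta$ be $\hat\eta$ clipped to $[-2M,2M]$. Then $\|\bar\eta-\hat\eta\|_1\le\|\hat\eta-\eta^\circ\|^2/M$. Collecting these bounds,
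$$E\|A(\bar\eta-\eta_q)\|\le C\big(n^{-1/2}+m^{-2\alpha}n^{-\alpha/2}\big).\tag{5.14}$$
A weighted geometric mean of the two terms of $r(0)$ gives
$$r(0)\ge n^{-1/8}(\log n)^{-3/8}m^{-3(2\alpha+1)/8}.$$
So (5.14) is at most $Cr(0)$ when $\alpha\ge1/3$.

Now apply Theorem 3.2 with $\bar\eta$ to the other half of the subjects, and translate the result to have mean zero. Centring both the estimate and its target at most doubles their distance. The centred target is the law of $A\bar\eta$, which is within $\|A(\bar\eta-\eta_q)\|$ of the law of $\zeta_q$. This proves the upper bounds.

*Lower bounds.* Take $\eta=\phi_0=1$ in (5.8). Under each law used in the proof of Theorem 3.3, $X$ is symmetric and $\xi_1,\dots,\xi_K$ are exchangeable. Since $\sum_{l\ge1}\phi_l=1$, the function $t\mapsto E[X(t)\zeta]$ is constant. Thus $\mu=0$, and $1$ is an eigenfunction with eigenvalue $E\zeta^2\ge a^2/3$.

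For a unit vector $f\perp1$,
$$E\langle X,f\rangle^2\le2a^2\sum_{l\ge1}\langle\phi_l,f\rangle^2\le2a^2/K\le a^2/6.$$
So these models belong to $\mathcal M_{1,g}$ for $g\le a^2/6$, and $\zeta_1=\zeta$ has a symmetric law. The lower bounds of Theorem 3.3 therefore apply. ∎

## References

Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* **7**, 567-583.

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246-262.

arXiv:2612.35086. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. Preprint.

arXiv:2612.50815. Replication counts for estimating a distribution of means. Preprint.

Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. *J. ACM* **48**, 778-797.

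Boas, R. P. (1954). *Entire Functions.* Academic Press, New York.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* **39**, 2330-2355.

Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.* **122**, 278-291.

Duren, P. L. (1983). *Univalent Functions.* Springer, New York.

Gajardo, Á., Dai, X. and Müller, H. G. (2021). Predictive distributions and the transition from sparse to dense functional data. arXiv:2109.02236.

Haber, S. (1969). Stochastic quadrature formulas. *Math. Comp.* **23**, 751-764.

Hall, P., Müller, H. G. and Wang, J. L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* **34**, 1493-1517.

Kothari, R. and O'Donnell, R. (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. *Proc. ACM-SIAM Symposium on Discrete Algorithms.* arXiv:2208.07544.

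Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* **49**, 385-403.

Lei, J. (2020). Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli* **26**, 767-798.

Nguyen, T. T. (2009). Wavelet estimations for longitudinal data. *Statist. Sinica* **19**, 667-684.

Novak, E. (2001). Quantum complexity of integration. *J. Complexity* **17**, 2-16.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems* **30**.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H. G. and Wang, J. L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* **100**, 577-590.
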